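\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\lc}{\lambda^{\circ}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Card}{Card}

\title{Asymptotically normal inference on identification bounds\\ at every preference distribution}
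\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When finitely many choice sets are observed and preferences follow an unrestricted distribution, the sharp upper bound on a counterfactual choice probability is the value of an infinite-dimensional linear program. Scheid, Wan, Aridor, Kallus and Bibaut (2026) prove that the plug-in estimator of this value is asymptotically normal if the program has a nondegenerate solution. In a mixed logit model, that condition can fail at every preference distribution. We remove it for subanalytic models, a class that includes mixed logit with coefficients in a box. We construct an estimator that is root-$N$ asymptotically normal at \emph{every} preference distribution. The dual program may have many solutions or none, and the bound may be discontinuous in the choice probabilities. Whenever the limiting variance is positive, the studentized estimator has Berry--Esseen error $N^{-1/2+o(1)}$. The estimator is a linear combination of penalized bounds with weights that do not depend on the model, and under nondegeneracy it equals the plug-in with probability tending to one. Finally, we characterize the models in which root-$N$ estimation is possible everywhere, and show that, without subanalyticity, no rate of convergence can be guaranteed even for mixed logit.
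\end{abstract}

\section{Introduction}

A retailer or a streaming service that contemplates a new assortment needs to predict demand under a choice set it has never offered. The mixed multinomial logit (MNL) model is a common basis for such predictions, because mixing over preference types allows flexible substitution \citep{mcfadden}. If the mixing distribution is left free, the choice sets in the data determine only an interval of counterfactual probabilities. The endpoints of this interval are values of linear programs over mixing distributions.

\citet{scheid} study inference on these endpoints for a general choice kernel. Their main inferential theorem states that the studentized plug-in estimator is asymptotically standard normal. It requires \emph{nondegeneracy}: with $L$ nonredundant choice probabilities, some optimal mixing distribution must have $L+1$ atoms whose moment vectors are affinely independent. The endpoint is then locally affine in the choice probabilities.

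With a continuum of types, this requirement is severe. In a mixed logit version of the red bus/blue bus problem, it fails for all preference distributions as soon as two choice sets are observed (Example~\ref{ex:bus}). The classical delta method repairs the theorem where the endpoint is differentiable, but that leaves out important cases. In the same example, a homogeneous population has choice probabilities on the boundary of the model, and the plug-in program is infeasible at least half of the time in the limit. On the boundary, the dual program can also have no solution, and the endpoint can have infinite slope or a jump (Examples~\ref{ex:root} and~\ref{ex:arc}).

We show that none of these features prevents root-$N$ normal inference. We replace the moment constraints by a quadratic penalty with parameter $\delta$, which makes the bound a smooth function of the data. As $\delta\to0$, the penalized bound may approach the endpoint slowly, and its gradient may diverge. In a subanalytic model, however, both are convergent series in rational powers of $\delta$. We combine several values of $\delta$ with weights that cancel a growing set of rational powers, \emph{negative as well as positive}. Cancelling the positive powers removes the bias. Cancelling the negative powers removes the divergent part of the gradient. The constant term of the gradient survives, and it plays the role of a dual solution whether or not one exists.

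Theorem~\ref{thm:main} is the main result. It gives asymptotic normality at every preference distribution, with a nearly parametric Berry--Esseen bound, and it contains the normality theorem of \citet{scheid}. The convergence is uniform on compact subsets of each of finitely many manifolds that partition the model. Root-$N$ convergence uniformly over the whole model is impossible in general, but a truncated version of the estimator keeps the same limit law and is minimax up to a logarithm (Proposition~\ref{prop:minimax}). Theorem~\ref{thm:delta} covers unbounded preferences and estimated kernels. Theorem~\ref{thm:iff} shows that some restriction on the model is unavoidable.

\subsection*{Related literature}

\paragraph{Normal limits for linear programs.} In the interior of the model, the limit law of the plug-in follows from directional differentiability, and it is normal when the dual solution is unique \citep{shapiro,fang}. At kinks, regular estimators do not exist \citep{hirano}. The closest result to ours is due to \citet{voronin}. For a \emph{finite} linear program with a nonempty bounded feasible set, he gives a pointwise root-$N$ estimator of the value and, by sample splitting, an asymptotically normal version. His argument uses the existence of a dual solution and the finiteness of the collection of active sets. Both properties can fail with a continuum of types. Also for finite programs, \citet{gafarov} obtains normal limits by quadratic regularization under constraint qualifications. \citet{liu} estimate the optimal solution, under Slater's condition and uniqueness, by extrapolating two penalized solutions so as to cancel a bias that is linear in the penalty. We share with them the idea of penalizing and then extrapolating. In our problem the exponents are fractional and unknown, and the variance must be controlled along with the bias.

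\paragraph{Nonregular parameters and uniform inference.} \citet{luedtke} obtain normal limits for an optimal value with a nonunique optimizer by sequential sample splitting. \citet{bibaut} smooth a nonregular parameter and select one smoothing level from the data. Confidence sets with uniform coverage are constructed by \citet{ignatiadis} for functionals of mixing distributions, by \citet{botosaru} for models that are linear in a latent measure, and by \citet{budanova} for finite programs. Those guarantees complement ours, which concern the rate and the limit law of an estimator.

\paragraph{Tools.} The penalized bound is the envelope of \citet{moreau}, and Section~\ref{sec:ext} uses the double envelope of \citet{lasry}. \citet{bach} discusses Richardson extrapolation of smoothed problems. Extrapolation of fractional power series is used by \citet{morgan} to compute singular solutions of analytic systems. The series expansion we need is a form of Puiseux's theorem with parameters \citep{pawlucki,valette}. Our lower bounds use the two-point modulus argument \citep{donoho}, and the use of countable closed covers in Section~\ref{sec:iff} follows the treatment of testing by \citet{dembo}.

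\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(\alpha)$, and $\sigma(u)=e^u/(1+e^u)$. Square roots of probability vectors are taken coordinatewise. The letters $c$ and $C$ denote positive constants that do not depend on the sample size and may change between lines.

\section{Setting}

\paragraph{Design and choice model.} We use the model of \citet{scheid}. Fix choice sets $a_1,\dots,a_M$, each a finite set of outcomes; an outcome may be a sequence of choices. Let $\Bcal$ be a measurable space of preferences. A choice kernel assigns to each $\beta\in\Bcal$ and each choice set $a$ a probability vector $s(\beta,a,\cdot)$ on $a$, measurably in $\beta$. Each of $N$ independent units draws a preference from an unknown distribution $Q$, faces a prescribed choice set, and chooses according to $s$. Let $n_a\ge1$ be the number of units that face $a$, and let $n=\min_a n_a$. Throughout, $n\to\infty$ as $N\to\infty$. The design is \emph{balanced} if $N=O(n)$. The fractions $n_a/N$ need not converge.

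\paragraph{Moments.} Select cells $(a(l),y(l))$, $l=1,\dots,L$, so that the constant function and the functions $t_l=s(\cdot,a(l),y(l))$ form a basis for the span of all the functions $s(\cdot,a_j,y)$. Put $t=(t_1,\dots,t_L)^\top$ and
\[
\Tcal=\Big\{\int t\,dQ : Q \text{ is a probability measure on }\Bcal\Big\}.
\]
This is a convex subset of $\RR^L$. The vector $p_a(b)$ of choice probabilities in choice set $a$ is an affine function of $b=\int t\,dQ$. We may therefore write $\PP_b$ for the law of the sample. The empirical versions of $p_a(b)$ and $b$ are $\hat p_a$ and $\hat b$.

\paragraph{Target functional.} Let $g:\Bcal\to[0,1]$ be measurable, for instance the probability of a choice under a new choice set. The upper endpoint of the identified set of $\int g\,dQ$ is
\[
U(b)=\sup\Big\{\int g\,dQ:\int t\,dQ=b\Big\},
\]
with $U=-\infty$ outside $\Tcal$ \citep[Section 3]{scheid}. The lower endpoint is treated by replacing $g$ with $1-g$. Let
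\[
H=\{(t(\beta),g(\beta)):\beta\in\Bcal\},\qquad \Scal=\Conv(H),\qquad h(\lambda)=\sup_{\beta\in\Bcal}\{g(\beta)-\lambda^\top t(\beta)\}.
\]
By the Richter--Tchakaloff theorem, $\Scal$ is exactly the set of pairs $(\int t\,dQ,\int g\,dQ)$; the appendix of \citet{scheid} contains a proof. Hence $U(b)=\sup\{\psi:(b,\psi)\in\Scal\}$, and $U$ is concave. The set of \emph{dual solutions} is
\[
D(b)=\{\lambda\in\RR^L:\lambda^\top b+h(\lambda)=U(b)\}.
\]
It is the set of supergradients of $U$ at $b$, and it may be empty.

\begin{definition}[Nondegeneracy]
A point $b\in\Tcal$ is nondegenerate if $U(b)$ is attained by a distribution with exactly $L+1$ atoms $\beta_k$ for which the vectors $t(\beta_k)$ are affinely independent.
\end{definition}

This is the condition of \citet{scheid}. We replace it by a condition on the model, which does not involve the unknown distribution.

\begin{definition}[Tameness]
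A subset of a Euclidean space is tame if it is globally subanalytic. Equivalently, it can be defined by a finite formula built from polynomials, real analytic functions restricted to compact boxes, inequalities, logical connectives, and quantifiers over real variables. A function is tame if its graph is.
\end{definition}

Semialgebraic sets are tame. Images, closures, partial suprema and derivatives of tame objects are tame, and so are convex hulls, by Carath\'eodory's theorem. See \citet{dries} or \citet{valette}.

\begin{assumption}\label{as:tame}
The set $H$ is compact and tame.
\end{assumption}

Assumption~\ref{as:tame} holds when $\Bcal$ is a compact semialgebraic set, such as a box or a ball, and $t$ and $g$ are finite compositions of analytic functions and maxima. This covers mixed MNL with any features and any number of periods. It also covers the low-rank example of \citet{scheid}, and their transformer example for a fixed network of this form with weights in a box.

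\begin{example}[Red bus/blue bus]\label{ex:bus}
Let $\Bcal$ be a compact interval of positive length, and let $L\ge2$. Choice set $a_j$, $j\le L$, contains a car with utility $0$ and $j$ identical buses with utility $\beta$. The target is the car share with $L+1$ buses. With $x=e^\beta$, we have $t_j=1/(1+jx)$ and $g=1/(1+(L+1)x)$.

No point of $\Tcal$ is nondegenerate, by a classical count of zeros \citep{karlin}. At such a point there would be a dual solution $\lambda$ \citep[Section 3]{scheid}, and the nonnegative function $h(\lambda)+\lambda^\top t-g$ would vanish at $L+1$ atoms. At least $L-1$ of these are interior to $\Bcal$, and hence are multiple zeros. Multiplying by $\prod_{j\le L+1}(1+jx)$ gives a nonzero polynomial of degree at most $L+1$ with at least $2L>L+1$ zeros, which is impossible.

If $Q$ has $k\le L/2$ atoms $\beta_i$, then $b$ is a boundary point of $\Tcal$. Indeed, the nonconstant function $\prod_{i\le k}(x-e^{\beta_i})^2/\prod_{j\le2k}(1+jx)$ is nonnegative, lies in the span of $1,t_1,\dots,t_L$, and has integral zero. By the central limit theorem, $\liminf\PP_b(U(\hat b)=-\infty)\ge1/2$.
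\end{example}

\begin{example}[No dual solution]\label{ex:root}
Take one binary choice set, $\Bcal=[0,1/2]$, $t(\beta)=1/2+\beta^2$ and $g(\beta)=\beta+\beta^2$. Jensen's inequality gives $U(1/2+x)=\sqrt x+x$ for $0\le x\le1/4$, so $D(1/2)$ is empty. At $b=1/2$, the plug-in equals $-\infty$ with limiting probability $1/2$, and otherwise its error has order $N^{-1/4}$.
\end{example}

\begin{example}[Mixed MNL with an irregular endpoint]\label{ex:arc}
Let an outside option have utility $0$, and let good $j\in\{1,2,3\}$ have utility $\beta_j$. Goods $1$ and $2$ are each observed against the outside option, and good $3$ is new. Thus $t=(\sigma(\beta_1),\sigma(\beta_2))$ and $g=\sigma(\beta_3)$. For an upper semicontinuous $\varphi:[0,\pi/2]\to[0,1]$, define the compact convex set
\[
\Bcal_\varphi=\Conv\big(\{(\cos\tau,\sin\tau,y):0\le\tau\le\pi/2,\ 0\le y\le\varphi(\tau)\}\cup\{(0,0,0),(0,0,1)\}\big).
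\]
It has nonempty interior. With $b(\tau)=(\sigma(\cos\tau),\sigma(\sin\tau))$, we have
\begin{equation}\label{eq:arc}
U(b(\tau))=\sigma(\varphi(\tau)).
\end{equation}
To see this, let $Q$ have moments $b(\tau)$. Since $\sigma$ is concave and increasing on $[0,1]$, we have $\int\beta_1\,dQ\ge\cos\tau$ and $\int\beta_2\,dQ\ge\sin\tau$. Hence $\int(\beta_1\cos\tau+\beta_2\sin\tau)\,dQ\ge1$. As $(\beta_1,\beta_2)$ lies in the unit disc, it equals $(\cos\tau,\sin\tau)$ almost surely. The largest value of $\beta_3$ above this extreme point of the disc is $\varphi(\tau)$.

Assumption~\ref{as:tame} holds whenever $\varphi$ is tame. If $\varphi(\tau)=|\tau-\pi/4|^\gamma$ with rational $\gamma\in(0,1)$, there is no dual solution at $b(\pi/4)$. If $\varphi$ is the indicator of $\{\pi/4\}$, then $U$ is discontinuous on $\Tcal$.
\end{example}

\section{Von Mises expansion of the extrapolated functional}

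\paragraph{Penalized endpoint.} For $\delta>0$ and any $x\in\RR^L$, define
\begin{equation}\label{eq:pen}
U_\delta(x)=\sup_Q\Big\{\int g\,dQ-\frac1{2\delta}\Big\|\int t\,dQ-x\Big\|^2\Big\}
=\min_{\lambda\in\RR^L}\Big\{\lambda^\top x+h(\lambda)+\frac\delta2\|\lambda\|^2\Big\}.
\end{equation}
Lemma~\ref{lem:moreau} proves the second equality, and shows that the unique minimizer $\lambda_\delta(x)$ is the gradient of $U_\delta$. The penalized program is feasible for every sample.

\paragraph{Extrapolation.} For a positive integer $m$, let $\Gamma_m=\{\pm j/k:j,k\in\{1,\dots,m\}\}$. Define weights $w_i$ as the coefficients of the polynomial
\[
W_m(u)=\prod_{\gamma\in\Gamma_m}\frac{u-2^{-\gamma}}{1-2^{-\gamma}}=\sum_{i}w_iu^i .
\]
By construction,
\begin{equation}\label{eq:cancel}
\sum_iw_i=1,\qquad \sum_iw_i(2^{-i}\delta)^\gamma=0\quad\text{for all }\gamma\in\Gamma_m,\ \delta>0.
\end{equation}
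Given $m=m_n$ and $\delta=\delta_n$, set
\[
F_n(x)=\sum_iw_i\,U_{2^{-i}\delta}(x),\qquad \kappa_n=\frac{(6m)^{2m^2}}{\delta}.
\]
Lemma~\ref{lem:extrap} implies that $\kappa_n$ is a Lipschitz constant for $\nabla F_n$.

\begin{assumption}\label{as:tune}
The deterministic sequences $m_n\to\infty$ and $\delta_n\to0$ satisfy
\[
m_n^2\log(6m_n)=o\big(\log(1/\delta_n)\big),\qquad \log n=o\big(m_n\log(1/\delta_n)\big).
\]
\end{assumption}

The \emph{default tuning} is $m_n=\lceil(\log n)^{1/3}\rceil$ and $\delta_n=\exp\{-(\log n)^{3/4}\}$. It satisfies Assumption~\ref{as:tune}, and gives $\kappa_n\le\exp\{2(\log n)^{3/4}\}=n^{o(1)}$ for large $n$.

\begin{theorem}\label{thm:vm}
Suppose that Assumptions~\ref{as:tame} and~\ref{as:tune} hold. There are a partition of $\Tcal$ into finitely many analytic manifolds, called strata, and a map $\lc:\Tcal\to\RR^L$, neither depending on the tuning, with the following property. If $K$ is a compact subset of a stratum, then $\lc$ is bounded on $K$ and, for all large $n$, all $b\in K$ and all $x\in\RR^L$,
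\begin{align}
\big|F_n(x)-U(b)-\lc(b)^\top(x-b)\big|&\le\kappa_n\|x-b\|^2+1/n,\label{eq:vm1}\\
\big\|\nabla F_n(x)-\lc(b)\big\|&\le\kappa_n\|x-b\|+1/n.\label{eq:vm2}
\end{align}
The vector $\lc(b)$ is the constant term in the expansion of $\lambda_\delta(b)$ in rational powers of $\delta$. If $D(b)$ is nonempty, then $\lc(b)$ is its element of least norm.
\end{theorem}

\begin{remark}
Any single point of $\Tcal$ can serve as $K$, so the expansion holds at every preference distribution. The strata are used only in the analysis. The definition of $F_n$ involves neither the strata nor the exponents of the model.
\end{remark}

\section{Inference}

Our estimator is $\hat U=F_n(\hat b)$. Let $\hat\lambda=\nabla F_n(\hat b)=\sum_iw_i\lambda_{2^{-i}\delta}(\hat b)$. For a probability vector $p$ on a choice set $a$, let
\[
V_a(p,\lambda)=\Var_{Y\sim p}\Big(\sum_{l:a(l)=a}\lambda_l\,\mathbf 1\{Y=y(l)\}\Big).
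\]
Define the standard error $\hat s$ and the population quantity $v(b)$ by
\[
\hat s^2=\sum_a\frac{V_a(\hat p_a,\hat\lambda)}{n_a},\qquad v(b)=\sum_aV_a\big(p_a(b),\lc(b)\big).
\]
A ratio with denominator $\hat s=0$ is read as zero.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:tame} and~\ref{as:tune} hold. Let $K$ be any single point of $\Tcal$ or, more generally, any compact subset of a stratum.
\begin{enumerate}
\item[(i)] The estimator has the linear expansion
\[
\sup_{b\in K}\EE_b\big|\hat U-U(b)-\lc(b)^\top(\hat b-b)\big|=O(\kappa_n/n).
\]
\item[(ii)] If $\inf_Kv>0$, then
\[
\sup_{b\in K}\ \sup_{z\in\RR}\ \bigg|\PP_b\Big(\frac{\hat U-U(b)}{\hat s}\le z\Big)-\Phi(z)\bigg|=O\Big(\frac{\kappa_n\sqrt N\log n}{n}\Big).
\]
For a balanced design and the default tuning, this bound is $N^{-1/2+o(1)}$.
\item[(iii)] With no condition on $v$, for every $\alpha\in(0,1)$,
\[
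\liminf_{N\to\infty}\ \inf_{b\in K}\PP_b\Big(|\hat U-U(b)|\le z_{1-\alpha/2}\,\hat s+\frac{\kappa_n(\log n)^2}{n}\Big)\ge1-\alpha .
\]
\end{enumerate}
If $b$ is nondegenerate, then (i)--(iii) hold for $K=\{b\}$ and $\lc(b)=\nabla U(b)$ even without Assumption~\ref{as:tame}. In that case, $\hat U=U(\hat b)$ and $\hat\lambda=\nabla U(\hat b)$ with probability tending to one.
\end{theorem}

\begin{remark}
At a nondegenerate point, the statistic in (ii) thus equals the statistic of \citet[Section 4]{scheid} with probability tending to one, and $v(b)>0$ is their positive-variance assumption. Their theorem is therefore a special case. With the default tuning, (ii) also gives normality for unbalanced designs, provided $N\le n^{2-\epsilon}$ for some $\epsilon>0$. For balanced designs and the default tuning, the added term in (iii) is $N^{-1+o(1)}$, and so is the error of $\hat U$ when $v(b)=0$.
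\end{remark}

\begin{remark}
In Example~\ref{ex:root} at $b=1/2$, the first-order condition is $\lambda_\delta=1+1/(2\sqrt{\delta\lambda_\delta})$. In terms of $u=\delta^{1/3}$ and $y=u\lambda_\delta$, it reads $y=u+1/(2\sqrt y)$. Implicit differentiation at $u=0$ gives
\[
\lambda_\delta=(4\delta)^{-1/3}+\tfrac23+O(\delta^{1/3}).
\]
Hence $\lc=2/3$. With the default tuning, $\sqrt N(\hat U-U(b))$ converges to $\Ncal(0,1/9)$, although $U$ has infinite slope at $b$.
\end{remark}

\begin{remark}
The order $m_n$ grows only so that one rule serves all models. In a given model, all exponents are multiples of $1/q$ for a single integer $q$. By \eqref{eq:tail}, Theorems~\ref{thm:vm} and~\ref{thm:main} also hold with the fixed order $m=4q$ and $\delta_n=n^{-1/4}$.
\end{remark}

\paragraph{Local alternatives.} Wherever a dual solution exists, and in particular throughout the interior of $\Tcal$, the upper confidence limit remains valid when $b$ drifts across strata.

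\begin{proposition}\label{prop:local}
Suppose that Assumptions~\ref{as:tame} and~\ref{as:tune} hold, the design is balanced, and $\kappa_n=o(\sqrt n)$. Let $D(b)\ne\varnothing$ and $v(b)>0$, and let $b_N\in\Tcal$ satisfy $b_N-b=O(N^{-1/2})$. Then
\[
\liminf_{N\to\infty}\PP_{b_N}\big(U(b_N)\le\hat U+z_{1-\alpha}\hat s\big)\ge1-\alpha.
\]
If $D(b)$ is a singleton, then $(\hat U-U(b_N))/\hat s$ converges to $\Ncal(0,1)$ under $\PP_{b_N}$.
\end{proposition}

\paragraph{Worst-case risk.} Let $\epsilon_n=n^{-1/2}\log n$ and $\hat\Tcal=\{x\in\Tcal:\|x-\hat b\|\le\epsilon_n\}$. Define $\tilde U$ as the point of
\[
\big[\inf\nolimits_{\hat\Tcal}U-\epsilon_n,\ \sup\nolimits_{\hat\Tcal}U+\epsilon_n\big]
\]
nearest to $\hat U$, with $\tilde U=0$ if $\hat\Tcal$ is empty. Let $\omega(r)=\sup\{|U(b)-U(b')|:b,b'\in\Tcal,\ \|b-b'\|\le r\}$.

\begin{proposition}\label{prop:minimax}
Suppose that Assumptions~\ref{as:tame} and~\ref{as:tune} hold, the design is balanced, and $\kappa_n=o(\sqrt n)$. For $K$ as in Theorem~\ref{thm:main}, we have $\sup_{b\in K}\PP_b(\tilde U\ne\hat U)=O(1/n)$, so parts (ii) and (iii) hold for $\tilde U$. If moreover the choice probabilities are bounded away from zero on $\Tcal$ and $U$ is not constant on $\Tcal$, then for large $N$,
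\[
c\,\omega(N^{-1/2})\le\inf_{T_N}\sup_{b\in\Tcal}\EE_b|T_N-U(b)|\le\sup_{b\in\Tcal}\EE_b|\tilde U-U(b)|\le C(\log N)\,\omega(N^{-1/2}),
\]
where the infimum is over all estimators.
\end{proposition}

\begin{remark}
In Example~\ref{ex:arc} with $\varphi(\tau)=|\tau-\pi/4|^\gamma$, the minimax risk is at least $cN^{-\gamma/2}$. No estimator can therefore converge at the root-$N$ rate uniformly over $\Tcal$. The root-$N$ rate at $b(\pi/4)$ is a form of superefficiency, and we do not claim that the intervals of Theorem~\ref{thm:main} have uniform coverage across strata.
\end{remark}

\section{Extension to unbounded preferences and estimated kernels}\label{sec:ext}

Compactness and concavity allow us to work with the convex programs \eqref{eq:pen}. With a more elaborate smoothing, neither is needed.

\begin{theorem}\label{thm:delta}
Let $G:\RR^p\to[0,1]$ be any tame function. Suppose that Assumption~\ref{as:tune} holds and $\kappa_n=o(\sqrt n)$. There are continuously differentiable functions $G_n$ and a map $\lc:\RR^p\to\RR^p$ with the following property. For every $x\in\RR^p$ and all random vectors $X_n$ with $\sqrt n(X_n-x)\xrightarrow{d}\Ncal(0,\Sigma)$,
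\[
\sqrt n\{G_n(X_n)-G(x)\}\xrightarrow{d}\Ncal\big(0,\lc(x)^\top\Sigma\lc(x)\big),\qquad \nabla G_n(X_n)\xrightarrow{p}\lc(x).
\]
\end{theorem}

In the applications below, $G$ is the endpoint, set to zero where the program is infeasible. It is tame because it is a supremum over mixtures with a bounded number of atoms.

\paragraph{Unbounded preferences.} Consider mixed MNL with $\Bcal=\RR^d$, and suppose that the features are rational with common denominator $k$. All choice probabilities are rational functions of $e^{\beta_1/k},\dots,e^{\beta_d/k}$. Thus $H$ is semialgebraic, although it need not be closed, and Theorem~\ref{thm:delta} applies.

\paragraph{Unknown parameters in the kernel.} Let $s$ and $g$ be jointly tame in $\beta$ and a finite-dimensional parameter $\theta$. If $\hat\theta$ is jointly asymptotically normal with the choice frequencies $\hat p$, the theorem applies with $X_n=(\hat p,\hat\theta)$. If $\theta$ is only known to lie in a tame set, take $X_n=\hat p$ and let $G$ be the supremum of the endpoint over $\theta$.

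\section{Characterization of root-$N$ estimable endpoints}\label{sec:iff}

We now drop Assumption~\ref{as:tame}. The metric
\[
d(b,b')=\Big(\sum_a\big\|\sqrt{p_a(b)}-\sqrt{p_a(b')}\big\|^2\Big)^{1/2}
\]
induces the Euclidean topology on $\Tcal$. Say that $U$ is \emph{estimable at rate $r_N$} if some estimator $T_N$ satisfies $r_N(T_N-U(b))=O_{\PP_b}(1)$ for every $b\in\Tcal$. No uniformity in $b$ is required.

\begin{theorem}\label{thm:iff}
Let the design be balanced.
\begin{enumerate}
\item[(i)] For any choice kernel and any target, $U$ is estimable at rate $\sqrt N$ if and only if $\Tcal$ is a countable union of relatively closed sets on each of which $U$ is Lipschitz with respect to $d$.
\item[(ii)] For every positive sequence $r_N\to\infty$, there is a continuous $\varphi$ such that, in the mixed MNL model of Example~\ref{ex:arc}, $U$ is not estimable at rate $r_N$.
\end{enumerate}
\end{theorem}

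The model in (ii) has a logit kernel, a logit target, and a compact convex preference set. Tameness therefore cannot be deleted from Assumption~\ref{as:tame}, whichever estimator is used.

\section{Conclusions}

In tame choice models, the identification bounds admit root-$N$ asymptotically normal estimators at every preference distribution. Nondegeneracy, dual attainment and continuity are all unnecessary, whereas some restriction on the model is necessary. Our guarantees are asymptotic. The default weights are large, the constants can deteriorate near the edge of a stratum, and we make no claim about accuracy in moderate samples. Choosing the exponents and the penalty from the data is a natural next step.

\begin{thebibliography}{99}\small
\bibitem[Bach(2021)]{bach} F. Bach. On the effectiveness of Richardson extrapolation in data science. \emph{SIAM J. Math. Data Sci.}, 3:1251--1277, 2021.
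\bibitem[Bibaut and van der Laan(2017)]{bibaut} A. Bibaut and M. van der Laan. Data-adaptive smoothing for optimal-rate estimation of possibly non-regular parameters. arXiv:1706.07408, 2017.
\bibitem[Botosaru et al.(2026)]{botosaru} I. Botosaru, I. Loh, and C. Muris. An adversarial approach for models with a linear-in-measures representation: identification, computation, and inference. arXiv:2609.32076, 2026.
\bibitem[Budanova and Mbakop(2026)]{budanova} S. Budanova and E. Mbakop. Inference on linear programs via feasibility testing. arXiv:2610.25453, 2026.
\bibitem[Cover and Thomas(2006)]{cover} T. Cover and J. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem[Dembo and Peres(1994)]{dembo} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.}, 22:106--117, 1994.
\bibitem[Donoho and Liu(1991)]{donoho} D. Donoho and R. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.
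\bibitem[van den Dries and Miller(1996)]{dries} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem[Fang and Santos(2019)]{fang} Z. Fang and A. Santos. Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.}, 86:377--412, 2019.
\bibitem[Gafarov(2025)]{gafarov} B. Gafarov. Simple subvector inference on sharp identified set in affine models. \emph{J. Econometrics}, 249, 2025.
\bibitem[Hirano and Porter(2012)]{hirano} K. Hirano and J. Porter. Impossibility results for nondifferentiable functionals. \emph{Econometrica}, 80:1769--1790, 2012.
\bibitem[Ignatiadis and Wager(2022)]{ignatiadis} N. Ignatiadis and S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.}, 117:1149--1166, 2022.
\bibitem[Karlin and Studden(1966)]{karlin} S. Karlin and W. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
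\bibitem[Lasry and Lions(1986)]{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.
\bibitem[Lion and Rolin(1997)]{lion} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier}, 47:859--884, 1997.
\bibitem[Liu et al.(2025)]{liu} S. Liu, F. Bunea, and J. Niles-Weed. Beyond entropic regularization: debiased Gaussian estimators for discrete optimal transport and general linear programs. arXiv:2505.04312, 2025.
\bibitem[Luedtke and van der Laan(2016)]{luedtke} A. Luedtke and M. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.}, 44:713--742, 2016.
\bibitem[McFadden and Train(2000)]{mcfadden} D. McFadden and K. Train. Mixed MNL models for discrete response. \emph{J. Appl. Econometrics}, 15:447--470, 2000.
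\bibitem[Moreau(1965)]{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.
\bibitem[Morgan et al.(1992)]{morgan} A. Morgan, A. Sommese, and C. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. \emph{Numer. Math.}, 63:391--409, 1992.
\bibitem[Parusi\'nski(1994)]{parusinski} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 27:661--696, 1994.
\bibitem[Paw{\l}ucki(1984)]{pawlucki} W. Paw{\l}ucki. Le th\'eor\`eme de Puiseux pour une application sous-analytique. \emph{Bull. Polish Acad. Sci. Math.}, 32:555--560, 1984.
\bibitem[Rockafellar(1970)]{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Scheid et al.(2026)]{scheid} A. Scheid, J. Wan, G. Aridor, N. Kallus, and A. Bibaut. Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790, 2026.
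\bibitem[Shapiro(1991)]{shapiro} A. Shapiro. Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.}, 30:169--186, 1991.
\bibitem[Valette(2025)]{valette} G. Valette. On subanalytic geometry. arXiv:2507.23622, 2025.
\bibitem[Voronin(2025)]{voronin} A. Voronin. The linear programming approach to partially identified models. arXiv:2503.14940, 2025.
\end{thebibliography}

\appendix

\section{Supporting lemmas}

The first lemma collects standard properties of the Moreau envelope.

\begin{lemma}\label{lem:moreau}
For any choice kernel and target, the following hold.
\begin{enumerate}
\item[(i)] The two expressions in \eqref{eq:pen} agree. The minimizer $\lambda_\delta(x)$ is unique, is $(1/\delta)$-Lipschitz in $x$, and equals $\nabla U_\delta(x)$.
\item[(ii)] For $b\in\Tcal$, we have $U(b)\le U_\delta(b)\le1$ and $\delta\|\lambda_\delta(b)\|^2\le2$. If $H$ is compact, then $U_\delta(b)\to U(b)$ as $\delta\to0$.
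\item[(iii)] If $D(b)\ne\varnothing$, then $\lambda_\delta(b)$ converges to the element of $D(b)$ of least norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(z,\psi)$ maximize $\psi-\|z-x\|^2/(2\delta)$ over the compact convex set $\overline\Scal$, and put $\lambda=(z-x)/\delta$. The first-order condition says that $(z,\psi)$ maximizes $\psi'-\lambda^\top z'$ over $(z',\psi')\in\overline\Scal$. Hence $h(\lambda)=\psi-\lambda^\top z$. For any $\mu\in\RR^L$,
\[
\mu^\top x+h(\mu)+\frac\delta2\|\mu\|^2\ge\psi-\mu^\top(z-x)+\frac\delta2\|\mu\|^2\ge\psi-\frac{\|z-x\|^2}{2\delta},
\]
with equality throughout if and only if $\mu=\lambda$. This proves \eqref{eq:pen} and uniqueness. The objective in the minimum is $\delta$-strongly convex. Comparing its minimizers at $x$ and $x'$ gives
\[
\delta\|\lambda_\delta(x)-\lambda_\delta(x')\|^2\le-\{\lambda_\delta(x)-\lambda_\delta(x')\}^\top(x-x'),
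\]
which implies the Lipschitz bound. Thus $\lambda_\delta$ is a continuous selection of supergradients of the concave function $U_\delta$, and so it is the gradient.

(ii) The bounds on $U_\delta(b)$ follow from the first expression in \eqref{eq:pen}. With $(z,\psi)$ as above for $x=b$, we have $0\le U_\delta(b)=\psi-\delta\|\lambda_\delta(b)\|^2/2$ and $\psi\le1$. Hence $\delta\|\lambda_\delta(b)\|^2\le2$ and $\|z-b\|\le\sqrt{2\delta}$. If $H$ is compact, so is $\Scal$. Every limit point of $(z,\psi)$ as $\delta\to0$ then has the form $(b,\psi_0)\in\Scal$, which gives $\limsup U_\delta(b)\le U(b)$.

(iii) The function $h$ is convex and continuous, so $D(b)$ is closed and convex. Let $\lambda^*$ be its element of least norm. Since $\lambda^\top b+h(\lambda)\ge U(b)$ for all $\lambda$,
\[
0\le\lambda_\delta(b)^\top b+h(\lambda_\delta(b))-U(b)\le\frac\delta2\big(\|\lambda^*\|^2-\|\lambda_\delta(b)\|^2\big).
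\]
Thus $\|\lambda_\delta(b)\|\le\|\lambda^*\|$, and every limit point lies in $D(b)$. It must equal $\lambda^*$.
\end{proof}

The next lemma is the form of Puiseux's theorem with parameters that we need; compare \citet{pawlucki} and \citet[Section 1.8]{valette}.

\begin{lemma}\label{lem:puiseux}
Let $A\subseteq\RR^p$ be tame, and let $f$ be a bounded tame map from $A\times(0,1)$ to a Euclidean space. There are a positive integer $q$ and a finite partition of $A$ into tame analytic manifolds with the following property. For each compact subset $K$ of a piece, there are $C,\delta_0>0$ such that, for $x\in K$ and $0<\delta<\delta_0$,
\[
f(x,\delta)=\sum_{k\ge0}c_k(x)\delta^{k/q},\qquad\|c_k(x)\|\le C\delta_0^{-k/q}.
\]
\end{lemma}

\begin{proof}
By taking a common refinement of partitions and a common multiple of denominators, we may assume that $f$ is real valued. We use the subanalytic preparation theorem \citep{parusinski,lion}. It gives a finite cylindrical cell decomposition of $A\times(0,1)$ such that, on each cell whose fibers over $A$ are open intervals,
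\[
f(x,\delta)=\phi_0(x,\delta)\,\Upsilon\big(\phi_1(x,\delta),\dots,\phi_J(x,\delta)\big),\qquad\phi_j(x,\delta)=e_j(x)|\delta-\xi(x)|^{\gamma_j}.
\]
Here $e_j$ and $\xi$ are tame, $\delta\ne\xi(x)$ on the cell, and the $\gamma_j$ are rational. The functions $\phi_1,\dots,\phi_J$ take values in $[-1,1]$, and $\Upsilon$ is analytic and nowhere zero on a neighborhood of $[-1,1]^J$.

Let $q$ be a common denominator of all the exponents. Above each cell of $A$, consider the lowest cell, which has the form $\{0<\delta<\eta(x)\}$. Refine the cells of $A$ into analytic cells on which each of $\eta,\xi,e_0,\dots,e_J$ is continuous, and is either identically zero or nowhere zero. Fix a compact subset $K$ of one of them, so that $\inf_K\eta>0$, and put $\delta=u^q$.

If $\xi$ is nowhere zero, then $\phi_j=e_j|\xi|^{\gamma_j}(1-u^q/\xi)^{\gamma_j}$ for small $u>0$, uniformly on $K$. If $\xi\equiv0$, then $\phi_j=e_ju^{q\gamma_j}$. Every $\phi_j$ is bounded, including $\phi_0=f/\Upsilon$, so in this case either $q\gamma_j$ is a nonnegative integer or $e_j\equiv0$.

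In both cases, each $\phi_j(x,u^q)$ extends holomorphically in $u$ to a disc around zero that does not depend on $x\in K$. The extension is jointly continuous in $(x,u)$, and at $u=0$ the vector $(\phi_1,\dots,\phi_J)$ lies in $[-1,1]^J$. The function $\Upsilon$ extends holomorphically to a complex neighborhood of this cube. By compactness of $K$, the functions $u\mapsto f(x,u^q)$ therefore extend holomorphically to a neighborhood of a common disc $|u|\le u_0$, on which they are uniformly bounded. Cauchy's estimates give the claim with $\delta_0=u_0^q$.
\end{proof}

\begin{lemma}\label{lem:extrap}
The weights satisfy $\sum_i|w_i|2^i\le(6m)^{2m^2}$. Suppose that $f(\delta)=\sum_{k\ge-q}c_k\delta^{k/q}$ on $(0,\delta_0)$, with $\|c_k\|\le C\delta_0^{-k/q}$. If $m\ge q$ and $\delta\le\delta_0/2$, then
\begin{equation}\label{eq:tail}
\Big\|\sum_iw_if(2^{-i}\delta)-c_0\Big\|\le\frac{C\,(6m)^{2m^2}}{1-2^{-1/q}}\Big(\frac\delta{\delta_0}\Big)^{(m+1)/q}.
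\end{equation}
Under Assumption~\ref{as:tune}, the right side is $o(1/n)$.
\end{lemma}

\begin{proof}
Expanding the product that defines $W_m$ gives
\[
\sum_i|w_i|2^i\le\prod_{\gamma\in\Gamma_m}\frac{2+2^{-\gamma}}{|1-2^{-\gamma}|}\le\prod_{\gamma\in\Gamma_m}\frac3{1-2^{-|\gamma|}} .
\]
There are at most $2m^2$ factors, and $1-2^{-|\gamma|}\ge1-2^{-1/m}\ge1/(2m)$. This proves the first claim.

If $m\ge q$, then $k/q\in\Gamma_m$ for all nonzero $k$ with $-q\le k\le m$. By \eqref{eq:cancel}, only the terms with $k>m$ contribute to the left side of \eqref{eq:tail}. Their sum is at most $\sum_i|w_i|\sum_{k>m}C(\delta/\delta_0)^{k/q}$, which gives \eqref{eq:tail}.

Under Assumption~\ref{as:tune}, eventually $m\ge q$, $\delta/\delta_0\le\delta^{1/2}\le1/2$ and $(6m)^{2m^2}\le\delta^{-1/4}$. The right side of \eqref{eq:tail} is then $O(\delta^{m/(4q)})$. This is $o(1/n)$ because $m\log(1/\delta)/\log n\to\infty$.
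\end{proof}

\begin{lemma}\label{lem:sample}
For any choice kernel, the following hold.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, for all $b\in\Tcal$ and $n\ge2$, the event
\[
\Ecal=\Big\{\|\hat b-b\|+\max_a\big\|\sqrt{\hat p_a}-\sqrt{p_a(b)}\big\|\le C\sqrt{(\log n)/n}\Big\}
\]
has $\PP_b$-probability at least $1-M/n$.
\item[(ii)] Let $s_N(b,\lambda)^2=\sum_aV_a(p_a(b),\lambda)/n_a$, the variance of $\lambda^\top\hat b$. Then
\[
|\hat s-s_N(b,\lambda)|\le\sqrt{M/n}\,\Big(\|\hat\lambda-\lambda\|+2\|\lambda\|\max_a\big\|\sqrt{\hat p_a}-\sqrt{p_a(b)}\big\|\Big).
\]
\item[(iii)] The total variation distance between $\PP_b$ and $\PP_{b'}$ is at most $\sqrt N\,d(b,b')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Kullback--Leibler divergence of $\hat p_a$ from $p_a(b)$ exceeds $r$ with probability at most $(n_a+1)^{\Card(a)}e^{-n_ar}$ \citep[Theorem 11.2.1]{cover}. Take $r=(\Card(a)+1)\log(n_a+1)/n_a$, which is at most $C(\log n)/n$. The probability is then at most $1/n$. The divergence dominates $\|\sqrt{\hat p_a}-\sqrt{p_a(b)}\|^2$, and $|u-u'|\le2|\sqrt u-\sqrt{u'}|$ on $[0,1]$. A union bound over $a$ finishes the proof.

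(ii) The standard deviation of a function $f$ under $p$ is the minimum of $\|\sqrt p\,(f-\mu)\|$ over $|\mu|\le\|f\|_\infty$, with the product taken coordinatewise. It changes by at most $2\|f\|_\infty\|\sqrt p-\sqrt{p'}\|$ when $p$ is replaced by $p'$, and by at most $\|f-f'\|_\infty$ when $f$ is replaced by $f'$. Apply these bounds to $V_a^{1/2}$, and then use the triangle inequality in $\RR^M$.

(iii) Total variation is at most $\|\sqrt{\PP_b}-\sqrt{\PP_{b'}}\|$. The square of this distance is subadditive over independent observations, and so it is at most $Nd(b,b')^2$.
\end{proof}

\section{Proof of the von Mises expansion}

\begin{proof}[Proof of Theorem~\ref{thm:vm}]
\textbf{Step 1: Series for the value and the gradient.} Under Assumption~\ref{as:tame}, the set $\Scal$ is tame. Hence $U_\delta(x)$ and its gradient $\lambda_\delta(x)$ are tame as functions of $(x,\delta)$. By Lemma~\ref{lem:moreau}(ii), the map $(b,\delta)\mapsto(U_\delta(b),\delta\lambda_\delta(b))$ is bounded on $\Tcal\times(0,1)$. Apply Lemma~\ref{lem:puiseux} to this map, and take the resulting pieces as the strata. On a compact subset $K$ of a stratum, for small $\delta$,
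\[
U_\delta(b)=\sum_{k\ge0}u_k(b)\delta^{k/q},\qquad\lambda_\delta(b)=\sum_{k\ge-q}\ell_k(b)\delta^{k/q},
\]
where $|u_k(b)|+\|\ell_k(b)\|\le C\delta_0^{-k/q}$ uniformly on $K$, and $u_k=0$ for $k<0$.

Lemma~\ref{lem:moreau}(ii) gives $u_0(b)=U(b)$. Define $\lc(b)=\ell_0(b)$. This vector does not depend on $K$, by uniqueness of the coefficients, and it is bounded on $K$. If $D(b)\ne\varnothing$, then $\lambda_\delta(b)$ converges by Lemma~\ref{lem:moreau}(iii). The terms with $k<0$ then vanish, and $\lc(b)$ is the dual solution of least norm.

\textbf{Step 2: Extrapolation at $b$.} Apply Lemma~\ref{lem:extrap} to both series. For large $n$ and all $b\in K$,
\[
|F_n(b)-U(b)|\le\frac1{2n},\qquad\|\nabla F_n(b)-\lc(b)\|\le\frac1{2n}.
\]

\textbf{Step 3: Expansion around $b$.} By Lemmas~\ref{lem:moreau}(i) and~\ref{lem:extrap}, $\nabla F_n$ is Lipschitz on $\RR^L$ with constant $\sum_i|w_i|2^i/\delta\le\kappa_n$. Together with Step 2, this proves \eqref{eq:vm2}. It also bounds the left side of \eqref{eq:vm1} by
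\[
\frac{\kappa_n}2\|x-b\|^2+\frac{1+\|x-b\|}{2n}.
\]
Since $\|x-b\|\le1+\|x-b\|^2$ and $\kappa_n\ge1$, we obtain \eqref{eq:vm1}.
\end{proof}

\section{Proofs of the inference results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All constants are uniform over $b\in K$, and $n$ is large. Write
\[
Z=\lc(b)^\top(\hat b-b),\qquad R=\hat U-U(b)-Z,\qquad s_N=s_N(b,\lc(b)).
\]

\textbf{Step 1: Remainder and standard error.} Since $\EE_b\|\hat b-b\|^2\le L/(4n)$, part (i) follows from \eqref{eq:vm1}. On the event $\Ecal$ of Lemma~\ref{lem:sample}, the bounds \eqref{eq:vm1} and \eqref{eq:vm2} and Lemma~\ref{lem:sample}(ii) give
\begin{equation}\label{eq:good}
|R|+|\hat s-s_N|\le C\kappa_n(\log n)/n.
\end{equation}

\textbf{Step 2: The linear term.} The variable $Z$ has variance $s_N^2$. It is a sum of $N$ independent centered terms, each bounded by $2\|\lc(b)\|/n$. The sum of their third absolute moments is thus at most $Cs_N^2/n$. If $s_N>0$, the Berry--Esseen theorem gives
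\begin{equation}\label{eq:be}
\sup_z|\PP_b(Z/s_N\le z)-\Phi(z)|\le C/(ns_N).
\end{equation}

\textbf{Step 3: Studentization.} Suppose that $\inf_Kv>0$. Then $s_N^2\ge v(b)/N\ge c/N$. By \eqref{eq:good}, on $\Ecal$ we have $|R|+|\hat s-s_N|\le\rho s_N$, where $\rho=C\kappa_n\sqrt N(\log n)/n$. We may assume that $\rho\le1/2$, since otherwise the bound in (ii) is trivial. On $\Ecal$ we then have $\hat s>0$, and
\[
\frac Z{s_N}\le z-\rho(1+|z|)\ \Longrightarrow\ \frac{\hat U-U(b)}{\hat s}\le z\ \Longrightarrow\ \frac Z{s_N}\le z+\rho(1+|z|).
\]
Every point within $\rho(1+|z|)$ of $z$ has absolute value at least $(|z|-1)/2$. The mean value theorem therefore gives $|\Phi(z\pm\rho(1+|z|))-\Phi(z)|\le C\rho$ for all $z$. By \eqref{eq:be} and Lemma~\ref{lem:sample}(i), the error in (ii) is at most $C\rho+C\sqrt N/n+M/n=O(\rho)$.

\textbf{Step 4: Coverage without a variance condition.} Let $\pi_n=\kappa_n(\log n)^2/n$. By \eqref{eq:good}, if $\Ecal$ occurs and the inequality in (iii) fails, then $|Z|>z_{1-\alpha/2}s_N+\pi_n/2$. If $s_N\ge(\log n)/n$, this has probability at most $\alpha+C/\log n$, by \eqref{eq:be}. Otherwise Chebyshev's inequality bounds the probability by $4s_N^2/\pi_n^2\le4/(\log n)^2$. This proves (iii).

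\textbf{Step 5: Nondegenerate points.} Let $b$ be nondegenerate, and drop Assumption~\ref{as:tame}. Then $b$ is interior to $\Tcal$, and $U$ is affine near $b$, with slope $\lambda^*$ say. This is proved in \citet[Section 3]{scheid} when $g$ is outside the span of $1,t_1,\dots,t_L$, and it is immediate otherwise. By concavity, $U(z)\le U(x)+\lambda^{*\top}(z-x)$ for $x$ near $b$ and all $z$. Hence, for $x$ in a fixed ball around $b$ and all small $\delta$,
\[
U_\delta(x)=\sup_z\Big\{U(z)-\frac{\|z-x\|^2}{2\delta}\Big\}=U(x)+\frac\delta2\|\lambda^*\|^2,
\]
with the supremum attained at $z=x+\delta\lambda^*$. Since $1\in\Gamma_m$, \eqref{eq:cancel} shows that $F_n=U$ on this ball for large $n$. The ball contains $\hat b$ with probability tending to one, which proves the last assertion. Moreover, $F_n(b)=U(b)$ and $\nabla F_n(b)=\lambda^*$. Step 3 of the proof of Theorem~\ref{thm:vm} does not use Assumption~\ref{as:tame}, so \eqref{eq:vm1} and \eqref{eq:vm2} hold at $b$, and Steps 1--4 above apply.
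\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Write $\lc=\lc(b)$. Under $\PP_{b_N}$ we have $\hat b-b=O_p(N^{-1/2})$. Theorem~\ref{thm:vm} at $b$ gives $\hat\lambda\to\lc$ in probability, and
\[
\hat U-U(b_N)=(\lc)^\top(\hat b-b_N)+\Delta_N+o_p(N^{-1/2}),\qquad\Delta_N=U(b)+(\lc)^\top(b_N-b)-U(b_N).
\]
By continuity of $V_a$, we have $\liminf Ns_N(b_N,\lc)^2\ge v(b)>0$. Lemma~\ref{lem:sample} then gives $\hat s/s_N(b_N,\lc)\to1$ in probability. As in \eqref{eq:be}, it follows that $(\lc)^\top(\hat b-b_N)/\hat s$ is asymptotically standard normal.

Since $\lc\in D(b)$ is a supergradient, $\Delta_N\ge0$. This proves the first claim. If $D(b)$ is a singleton, then $U$ is differentiable at $b$ \citep[Theorem 25.1]{rock}. Hence $\Delta_N=o(N^{-1/2})$, which proves the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
For large $n$, the event $\Ecal$ implies $b\in\hat\Tcal$. The interval that defines $\tilde U$ then contains $[U(b)-\epsilon_n,U(b)+\epsilon_n]$. For $b\in K$, \eqref{eq:vm1} gives, on $\Ecal$,
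\[
|\hat U-U(b)|\le C\sqrt{(\log n)/n}+C\kappa_n(\log n)/n=o(\epsilon_n).
\]
Thus $\tilde U=\hat U$ on $\Ecal$, which proves the first claim.

For arbitrary $b\in\Tcal$, we have $|\tilde U-U(b)|\le\omega(2\epsilon_n)+\epsilon_n$ on $\Ecal$, and $|\tilde U-U(b)|\le2$ always. The risk is therefore at most $\omega(2\epsilon_n)+\epsilon_n+2M/n$. Since $\Tcal$ is convex, subdividing a segment gives $\omega(kr)\le\lceil k\rceil\omega(r)$ for $k>0$. As $U$ is not constant, this also gives $\omega(r)\ge cr$ for $r\le1$. The upper bound follows.

For the lower bound, $d(b,b')\le C\|b-b'\|$ because the choice probabilities are bounded away from zero. By Lemma~\ref{lem:sample}(iii), the laws $\PP_b$ and $\PP_{b'}$ are within $1/3$ in total variation whenever $\|b-b'\|\le cN^{-1/2}$. For such a pair, every estimator satisfies
\[
\EE_b|T_N-U(b)|+\EE_{b'}|T_N-U(b')|\ge\tfrac23|U(b)-U(b')|.
\]
Take the supremum over pairs, and use $\omega(N^{-1/2})\le\lceil1/c\rceil\,\omega(cN^{-1/2})$.
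\end{proof}

\section{Proof of the extension}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
\textbf{Step 1: Reduction to semicontinuous functions.} We use the classical decomposition of a function into successive residues. For $f:\RR^p\to[0,1]$, let $f^*(x)=\lim_{r\downarrow0}\sup_{\|z-x\|<r}f(z)$, which is upper semicontinuous. Put $f_0=G$ and $f_{j+1}=f_j^*-f_j$. All these functions are tame and take values in $[0,1]$.

Let $A_j$ be the closure of $\{f_j\ne0\}$. The function $f_{j+1}$ vanishes outside $A_j$. Because $f_j\ge0$, it also vanishes wherever the restriction of $f_j$ to $A_j$ is continuous. The discontinuities of a tame function on a nonempty tame set form a set of strictly smaller dimension, and taking closures preserves dimension. Both facts follow from cell decomposition and the frontier inequality \citep[Section 4]{dries}. Thus $\dim A_{j+1}<\dim A_j$ whenever $A_j$ is nonempty. Consequently $f_{p+1}=0$, and
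\[
G=\sum_{j=0}^p(-1)^jf_j^*.
\]

\textbf{Step 2: Smoothing.} For an upper semicontinuous $f:\RR^p\to[0,1]$, define the double envelope of \citet{lasry},
\[
S_\delta f(x)=\inf_y\sup_z\Big\{f(z)-\frac{\|z-y\|^2}{4\delta}+\frac{\|y-x\|^2}{2\delta}\Big\}.
\]
Taking $z=x$ for a lower bound and $y=x$ for an upper bound gives
\[
f(x)\le S_\delta f(x)\le\sup_{\|z-x\|\le2\sqrt\delta}f(z).
\]
Hence $S_\delta f$ takes values in $[0,1]$ and converges pointwise to $f$. The function $\chi(y)=\sup_z\{f(z)+(2z^\top y-\|z\|^2)/(4\delta)\}$ is finite and convex. Completing the square gives
\[
S_\delta f(x)=\inf_y\Big\{\chi(y)+\frac{\|y-2x\|^2}{4\delta}\Big\}-\frac{\|x\|^2}{2\delta}.
\]
The infimum is the Moreau envelope of $\chi$ with parameter $2\delta$, evaluated at $2x$. That envelope has a $1/(2\delta)$-Lipschitz gradient \citep{moreau}, so $\nabla S_\delta f$ is $(3/\delta)$-Lipschitz. A step from $x$ to $x+\delta\nabla S_\delta f(x)/3$ therefore increases $S_\delta f$ by at least $\delta\|\nabla S_\delta f(x)\|^2/6$. This shows that $\delta\|\nabla S_\delta f\|^2\le6$.

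\textbf{Step 3: Extrapolation.} Define
\[
G^\delta=\sum_{j=0}^p(-1)^jS_\delta f_j^*,\qquad G_n=\sum_iw_i\,G^{2^{-i}\delta_n}.
\]
The map $(x,\delta)\mapsto(G^\delta(x),\delta\nabla G^\delta(x))$ is bounded and tame on $\RR^p\times(0,1)$, and $G^\delta\to G$ pointwise. Let $\lc(x)$ be the constant term of the series for $\nabla G^\delta(x)$ given by Lemma~\ref{lem:puiseux}. For each fixed $x$, Lemma~\ref{lem:extrap} gives $G_n(x)=G(x)+o(1/n)$ and $\nabla G_n(x)=\lc(x)+o(1/n)$. Also, $\nabla G_n$ is $3(p+1)\kappa_n$-Lipschitz. Therefore
\[
G_n(X_n)-G(x)=\lc(x)^\top(X_n-x)+O_p(\kappa_n/n),\qquad\nabla G_n(X_n)=\lc(x)+O_p(\kappa_n/\sqrt n).
\]
Both claims follow, since $\kappa_n=o(\sqrt n)$.
\end{proof}

\section{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\textbf{Step 1: A consequence of estimability.} Suppose that $T_N$ estimates $U$ at rate $r_N$. For integers $k$ large enough that the design is defined for all $N\ge k$, let
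\[
E_k=\big\{b\in\Tcal:\PP_b(|T_N-U(b)|>k/r_N)\le1/4\text{ for all }N\ge k\big\}.
\]
These sets increase to $\Tcal$. We claim that
\begin{equation}\label{eq:two}
b,b'\in E_k,\quad N\ge k,\quad d(b,b')\le\frac1{3\sqrt N}\quad\Longrightarrow\quad|U(b)-U(b')|\le\frac{2k}{r_N}.
\end{equation}
Indeed, by Lemma~\ref{lem:sample}(iii), the events $\{|T_N-U(b)|\le k/r_N\}$ and $\{|T_N-U(b')|\le k/r_N\}$ have $\PP_b$-probabilities at least $3/4$ and $3/4-1/3$. They therefore intersect.

\textbf{Step 2: Necessity in (i).} Let $r_N=\sqrt N$. Take distinct $b,b'\in E_k$, and put $d=d(b,b')$ and $N=\lfloor1/(9d^2)\rfloor$. If $N\ge k$, then $N\ge1/(18d^2)$, and \eqref{eq:two} gives $|U(b)-U(b')|\le9kd$. If $N<k$, then $d>1/(3\sqrt k)$, and the same bound holds because $0\le U\le1$ on $\Tcal$. Thus $U$ is $9k$-Lipschitz on $E_k$.

Suppose that $b_j\in E_k$ converges to $b\in\Tcal$. The whole sequence and its limit lie in some $E_{k'}$, so $U(b_j)\to U(b)$. It follows that $U$ is $9k$-Lipschitz on the relative closure of $E_k$. These closures form the required cover.

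\textbf{Step 3: Sufficiency in (i).} Let $C_1,C_2,\dots$ be relatively closed sets that cover $\Tcal$, with $U$ Lipschitz on each. Define $d(\hat p,b)$ by replacing one family of choice probabilities in $d$ with $\hat p$. The inequality $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/u'$, applied to the cells of positive probability, gives $\EE_b\,d(\hat p,b)^2\le\sum_a\Card(a)/n_a=O(1/N)$.

Let $\hat k$ be the least $k$ with $d(\hat p,C_k)\le N^{-1/4}$. Choose $\tilde b\in C_{\hat k}$ with $d(\hat p,\tilde b)\le d(\hat p,C_{\hat k})+1/N$, and set $T_N=U(\tilde b)$. Set $T_N=0$ if there is no such $k$. Given $b$, let $k_0$ be the least index with $b\in C_{k_0}$. The earlier sets are at positive distance from $b$, so $\hat k=k_0$ with probability tending to one. On that event, $|T_N-U(b)|\le C\{2d(\hat p,b)+1/N\}=O_p(N^{-1/2})$.

\textbf{Step 4: Proof of (ii).} Consider the complete metric space of continuous functions $\varphi:[0,\pi/2]\to[0,1]$ with the uniform distance. For a nonempty open interval $I\subset[0,\pi/2]$ with rational endpoints and a positive integer $k$, let $\mathcal F_{I,k}$ consist of those $\varphi$ such that
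\[
|\varphi(\tau)-\varphi(\tau')|\le k/r_N\quad\text{whenever }N\ge k,\ \tau,\tau'\in I,\ |\tau-\tau'|<1/N.
\]
This family is closed. It is equicontinuous on $I$ because $r_N\to\infty$. No ball in the space is equicontinuous on $I$, so $\mathcal F_{I,k}$ is nowhere dense. By Baire's theorem, some $\varphi$ belongs to none of these countably many families.

Suppose that $U$ is estimable at rate $r_N$ in the model $\Bcal_\varphi$. The sets $\{\tau:b(\tau)\in E_k\}$ cover $[0,\pi/2]$. By Baire's theorem again, one of them is dense in some rational interval $I$. Since $d(b(\tau),b(\tau'))\le C|\tau-\tau'|$, the condition $|\tau-\tau'|<1/N$ implies the distance condition in \eqref{eq:two} for all large $N$. Combining \eqref{eq:two} with \eqref{eq:arc} and the bound $\sigma'\ge1/6$ on $[0,1]$, we obtain $|\varphi(\tau)-\varphi(\tau')|\le12k/r_N$ for all such pairs in the dense set. By continuity, the bound extends to all $\tau,\tau'\in I$ with $|\tau-\tau'|<1/N$. Hence $\varphi\in\mathcal F_{I,k'}$ for large $k'$, a contradiction.
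\end{proof}

\end{document}
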